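\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\regret}{\mathfrak{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\ch}{\mathrm{ch}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\title{Replay Does Not Help:\\ Non-Convex Regret Minimization with Frozen Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms that minimize local regret replay the last $w$ losses, and their stochastic guarantees assume that every replay draws fresh noise. We study the case in which the noise of a round is drawn once and stored with it. The optimal dimension-free local regret over $T$ rounds is then $\Theta(T/\sqrt w)$. The lower bound holds for a loss sequence fixed in advance, and it allows a number of replays exponential in the dimension. The same construction shows that finding a point of gradient norm $\eps$ in smooth stochastic non-convex optimization takes $\Omega(\eps^{-3})$ \emph{distinct samples}, even with this much reuse. Both bounds are attained by methods that use each sample in at most one step.
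\end{abstract}

\section{Introduction}

Training procedures for non-convex games often store old rounds of play and return to them many times. Hazan, Singh and Zhang \cite{HSZ17} gave this practice a theoretical basis. Their \emph{local regret} charges the learner for the squared gradient of the average of the last $w$ losses, and their algorithms replay these losses in every round. With exact gradients they obtain the optimal regret $O(T/w^2)$. With stochastic gradients they obtain $O(T/w)$ \cite[Theorem 4.4]{HSZ17}. On a fixed objective, this yields a point of gradient norm $\eps$ after only $O(\eps^{-2})$ rounds.\footnote{Here $\eps$ bounds the norm of the gradient. In \cite{HSZ17} it bounds the squared norm.}

The stochastic guarantee requires independent noise each time an old round is consulted. A stored minibatch does not provide this, since its noise was drawn when it was collected. We call such noise \emph{frozen}. One might expect the guarantee to survive, because an average of $w$ frozen gradients still has variance $1/w$ at any fixed point. If it did, replay would solve stochastic non-convex optimization with $O(\eps^{-2})$ samples, the number needed to estimate one gradient. The best one-pass methods use $O(\eps^{-3})$.

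We show that the guarantee fails for every algorithm, and determine what replaces it.
\begin{itemize}
\item With frozen noise, the optimal dimension-free local regret is $\Theta(T/\sqrt w)$ (Theorems~\ref{thm:lower} and~\ref{thm:upper}). An optimal algorithm looks at a $w^{-1/4}$ fraction of the rounds, once each.
\item For a fixed objective, $\Omega(\eps^{-3})$ distinct samples are necessary (Corollary~\ref{cor:samples}). Extra passes over the data therefore improve the dimension-free sample complexity by at most a constant factor.
\end{itemize}
In both lower bounds every sampled function is Lipschitz and smooth. For fixed $w$ or $\eps$, they hold in all large enough dimensions $n$ against randomized algorithms making $2^{\Omega(n)}$ oracle calls.

The hard objective is a tree of depth about $1/\eps$, and all of its approximate stationary points lie at the bottom. To leave a node, the learner must estimate a hidden direction, which takes about $\eps^{-2}$ samples. The objective reads from the estimate which samples were used, and opens branches on which about $\eps^{-2}$ of them carry no further information. Thus each level uses up new samples. The difficulty is to make one fixed smooth function do this tracing without revealing the hidden direction through its own gradients, and without creating stationary points between branches.

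Section~\ref{sec:setting} defines the model and derives the regret lower bound from one hard family of functions. Section~\ref{sec:alg} gives the matching algorithm, Section~\ref{sec:stoch} treats a fixed objective, and Section~\ref{sec:construction} constructs the family.

\subsection{Related work}

Hallak, Mertikopoulos and Cevher \cite{HMC21} show that sufficiently accurate fresh gradient estimates recover local regret $O(T/w^2)$, also under constraints. Guan, Zhou and Liang \cite{GZL23,GZL24} prove local regret lower bounds for learners limited to one oracle call per round.

For a fixed objective, variance reduction finds an $\eps$-stationary point with $O(\eps^{-3})$ samples \cite{FLLZ18}; see also \cite{CO19}. The closest lower bound is that of Arjevani et al.\ \cite{ACD23}, who show that $\Omega(\eps^{-3})$ oracle calls are needed under mean-squared smoothness. Chen et al.\ \cite{CWZ26} prove lower bounds for second-order stationarity that allow persistent reuse of samples. These results charge for every call, so they leave open whether a few samples, queried many times, could suffice. Foster et al.\ \cite{FSS19} distinguish sample complexity from oracle complexity and show that $\tilde O(\eps^{-2})$ samples suffice for convex objectives. Uniform convergence of gradients \cite{FSS18} needs extra structure or a dependence on the dimension. We know of no earlier lower bound above $\Omega(\eps^{-2})$ on the number of distinct samples in our setting.

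The idea of tracing the samples behind an answer and then making them useless comes from the lower bounds for adaptive data analysis of Hardt and Ullman \cite{HU14} and Steinke and Ullman \cite{SU15}. There an interactive adversary does the tracing. In convex optimization, objectives that record the sample in the iterate have been used to make gradient descent overfit \cite{AKL21,SSK25}, and accurate learners are known to be traceable \cite{ADH24}. We hide coordinates by random rotations and thresholds as in \cite{WS16,CDHS20}. From \cite{CDHS20} we also take the use of partial derivatives of one sign to prevent cancellation.

\section{Setting}\label{sec:setting}

The learner plays points $x_1,\dots,x_T$ in a closed convex set $\K\subseteq\R^n$. In round $t$ the adversary chooses a distribution $\D_t$ over functions, whose mean $f_t$ is the true loss. One copy $\tilde f_t\sim\D_t$ is drawn. After playing $x_t$, the learner receives a value and gradient oracle for $\tilde f_t$, which it may call at any later time. Its memory and computation are unrestricted. The adversary may see past plays, but it does not see the copies.

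We impose the conditions of \cite{HSZ17} on the copies, with all constants normalized to one.

\begin{assumption}\label{as:regular}
Every function in the support of $\D_t$ is bounded by $1$ in absolute value on $\K$, is $1$-Lipschitz, and is $1$-smooth, meaning that its gradient is $1$-Lipschitz.
\end{assumption}

Set $f_t=\tilde f_t=0$ for $t\le0$, fix $0<\eta\le1$, and let $\Pi_\K$ be the projection onto $\K$. Following \cite{HSZ17}, the window average, projected gradient and local regret are
\[
F_{t,w}=\frac1w\sum_{i=0}^{w-1}f_{t-i},\qquad
\nabla_{\K,\eta}F(x)=\frac{x-\Pi_\K[x-\eta\nabla F(x)]}{\eta},\qquad
\regret_w(T)=\sum_{t=1}^T\norm{\nabla_{\K,\eta}F_{t,w}(x_t)}^2 .
\]

\subsection{Why replay does not help}

For even $N$, split $[N]$ into the \emph{pairs} $\{2s-1,2s\}$. Both lower bounds come from the following theorem, which is proved in Section~\ref{sec:construction}.

\begin{theorem}\label{thm:family}
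There are absolute constants $c,C>0$ with the following property. Let $N\ge C$ be even, $Q\ge2$, and $n\ge\exp(CN^{3/4}\log N)\log Q$. There are a ball $\K\subset\R^n$ centered at $0$ and a random family $\phi_1,\dots,\phi_N:\R^n\to\R$, with average $\bar\phi$, such that:
\begin{enumerate}
\item[(i)] Each $\phi_i$ is $1$-Lipschitz, $1$-smooth and at least $-1$ on $\R^n$, and is at most $1$ on $\K$. Also $Z-\eta\nabla\bar\phi(Z)\in\K$ for all $Z\in\K$ and $0\le\eta\le1$.
\item[(ii)] Fix $R\subseteq[N]$ such that either $|R|\le cN^{3/4}$ or $R$ contains no pair. Suppose a randomized algorithm has oracles for the $\phi_i$ with $i\in R$, and queries or outputs at most $Q$ points of $\R^n$ in total. With probability at least $0.99$, all of these points satisfy $\norm{\nabla\bar\phi(Z)}\ge cN^{-1/4}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $w$ be larger than an absolute constant, $T\ge w$, $Q\ge2$ and $n\ge2^w\log Q$. There is a ball $\K\subset\R^n$ such that, for every randomized learner making at most $Q$ oracle calls per round, some fixed sequence $\D_1,\dots,\D_T$ satisfying Assumption~\ref{as:regular} forces
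\[
\E[\regret_w(T)]=\Omega\bigl(T/\sqrt w\bigr).
\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:family} with $N=2\lfloor w/2\rfloor$ and with $w(Q+1)$ in place of $Q$. Divide time into phases of $2w$ rounds, and draw an independent family for each phase. In round $s\le N/2$ of a phase, use the uniform distribution on $\{\phi_{2s-1},\phi_{2s}\}$. In all other rounds use the zero function.

In rounds $N/2<s\le w$ of the phase, the window average is $\frac N{2w}\bar\phi$. By (i), its projected gradient equals its gradient. The set $R$ of copies drawn in the phase contains no pair. This set, the learner's initial state and the oracles of earlier phases are all independent of the current family. So by (ii), with probability $0.99$, each of these at least $w/2$ rounds costs $\Omega(w^{-1/2})$. At least $T/(3w)$ phases complete their first $w$ rounds. Sum over them, and fix a choice of the families that attains the expectation.
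\end{proof}

In particular, Algorithm 1 of \cite{HSZ17}, run on the copies, can have regret $O(T/w^2)$ on the functions it sees and $\Omega(T/\sqrt w)$ on the true losses.

\section{An optimal algorithm without replay}\label{sec:alg}

Algorithm~\ref{alg} applies the estimator of Cutkosky and Orabona \cite{CO19} to random rounds of the window. It samples so rarely that it can ignore any round it has already used.

\begin{algorithm}
\caption{Single-use sampling from the window}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\ell=\lfloor w^{1/4}\rfloor$, $a=\ell^{-2}$, $\gamma=1/(8\ell)$, $v_0=0$, and choose $X_0=X_1\in\K$.
\FOR{$j=1,2,\dots$}
\STATE Play $X_j$ in rounds $(j-1)\ell+1,\dots,j\ell$.
\STATE Draw $s$ uniformly from $\{j\ell-w+1,\dots,j\ell\}$. Let $g_j=0$ if $s$ was drawn before, and $g_j=\tilde f_s$ otherwise.
\STATE Set $v_j=(1-a)v_{j-1}+\nabla g_j(X_j)-(1-a)\nabla g_j(X_{j-1})$ and $X_{j+1}=\Pi_\K[X_j-\gamma v_j]$.
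\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as:regular}, in any dimension, Algorithm~\ref{alg} satisfies $\E[\regret_w(T)]=O(T/\sqrt w)$ and makes $O(T/w^{1/4})$ oracle calls.
\end{theorem}

\begin{proof}
There are $J=\lfloor T/\ell\rfloor$ updates, with at most two calls each. Write $F^j=F_{j\ell,w}$, $e_j=v_j-\nabla F^j(X_j)$ and $\Delta_j=\norm{X_j-X_{j-1}}$. Note that $e_0=0$ and $\Delta_1=0$. Within $\ell$ rounds, the value and gradient of the window average change by at most $2\ell/w\le2a/\ell$.

Condition on the distributions chosen so far and on everything the algorithm has seen before its $j$th draw. Unused copies still have their original distributions, and at most a $1/\ell$ fraction of the window has been used. The vector $\nabla g_j(X_j)-(1-a)\nabla g_j(X_{j-1})$ has norm at most $a+\Delta_j$. Its conditional mean is within $(a+\Delta_j)/\ell$ of the same expression for $F^j$. Hence the conditional mean of $e_j$ is within $(3a+\Delta_j)/\ell$ of $(1-a)e_{j-1}$, and its conditional variance is at most $(a+\Delta_j)^2$. Since $\norm{(1-a)e+z}^2\le(1-a)\norm e^2+\norm z^2/a$,
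\[
\E\norm{e_j}^2\le(1-a)\E\norm{e_{j-1}}^2+36a^2+4\E\Delta_j^2 .
\]
Put $\mathcal E=\sum_{j\le J}\E\norm{e_j}^2$ and $\mathcal S=\gamma^{-2}\sum_{j\le J}\E\Delta_{j+1}^2$. Summing gives $\mathcal E\le36aJ+\mathcal S/16$.

By smoothness and the projection inequality,
\[
F^j(X_{j+1})-F^j(X_j)\le-\frac{\Delta_{j+1}^2}{\gamma}+\norm{e_j}\Delta_{j+1}+\frac{\Delta_{j+1}^2}2\le-\frac{\Delta_{j+1}^2}{2\gamma}+\gamma\norm{e_j}^2 .
\]
The left sides sum to $F^J(X_{J+1})-\sum_{j=1}^J(F^j-F^{j-1})(X_j)\ge-3J\ell/w$. So $\mathcal S\le48aJ+2\mathcal E$, and therefore $\mathcal E+\mathcal S=O(aJ)$.

The vector $\nu=(X_j-X_{j+1})/\gamma-v_j$ is normal to $\K$ at $X_{j+1}$, so $X_{j+1}=\Pi_\K[X_{j+1}+\eta\nu]$. Projection is nonexpansive, so for $j\ell<t\le(j+1)\ell$,
\[
\norm{\nabla_{\K,\eta}F_{t,w}(X_{j+1})}\le\norm{\nabla F_{t,w}(X_{j+1})+\nu}\le2a/\ell+\norm{e_j}+2\Delta_{j+1}/\gamma .
\]
Squaring and summing gives $\E[\regret_w(T)]=O(a^2T+\ell aJ)=O(T/\sqrt w)$.
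\end{proof}

\section{Implications for stochastic non-convex optimization}\label{sec:stoch}

Now let all samples come from one distribution $\D$ with mean $F$. Suppose they are $1$-Lipschitz and $1$-smooth on $\R^n$, and $F(0)-\inf F\le2$. Then SPIDER \cite{FLLZ18} finds $x$ with $\E\norm{\nabla F(x)}=O(m^{-1/3})$ from $m$ samples, querying each at no more than two points. Reuse cannot improve this rate.

\begin{corollary}\label{cor:samples}
Let $m,Q\ge2$ and $n\ge\exp(C'm\log m)\log Q$, where $C'$ is an absolute constant. Consider a randomized algorithm that receives oracles for $m$ independent samples and makes at most $Q$ calls to them. There is a distribution $\D$ as above for which its output $x$ satisfies
\[
\norm{\nabla F(x)}=\Omega(m^{-1/3})
\]
with probability at least $0.99$. The same holds for the projected gradient on a ball, under Assumption~\ref{as:regular}.
\end{corollary}

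\begin{proof}
Take the least even $N\ge C$ with $cN^{3/4}\ge m$, and let $\D$ be uniform on the family of Theorem~\ref{thm:family}. Condition on the sampled indices and apply (ii) with $Q+1$ points. Then fix a family by averaging. The last claim follows from (i).
\end{proof}

Thus $w$ rounds of frozen noise allow a squared gradient of order $w^{-2/3}$ when the loss is fixed, and only $w^{-1/2}$ when it varies.

\section{Construction of the hard family}\label{sec:construction}

We now prove Theorem~\ref{thm:family}. Define $\eps$ by $N\eps^4=1/100$. We will fix four absolute constants $\kappa,\rho,\delta,\Lambda$, in this order. From here on, $C$ denotes an absolute constant that may change from line to line and may depend on those of the four that are already fixed. We take $N$ large, so that $\eps$ is small compared with all of them.

A bound on a second derivative means a bound on the local Lipschitz constant of the first. A map is \emph{regular} if its value and its first two derivatives are bounded by $C$, in Euclidean and operator norms. Inequalities, absolute values and positive parts of vectors are taken coordinatewise.

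Fix a smooth even function $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Let $\beta(u)=\int_0^u\chi$. Let $D\ge N$ be the total number of orthonormal vectors drawn in Section~\ref{sec:tree}, and put
\[
\lambda=\eps^4/D,\qquad \tau(u)=\operatorname{sign}(u)(|u|-\lambda)_+ .
\]
We apply $\tau$ to vectors $y$ with at most $D$ entries, so $\norm{y-\tau y}\le\eps^4$. The function $\frac12\norm{\tau y}^2$ has the $1$-Lipschitz gradient $\tau y$.

\subsection{One node}\label{sec:node}

A node has a set $A\subseteq[N]$ of \emph{live} indices, with $|A|\ge N/2$, and a variable $x\in\R^d$. It also has orthonormal vectors $\mu$, $\xi_i$, $e_i$ in $\R^d$, for $i\in A$. Write
\[
p=\ang{x,\mu},\qquad b_i=\ang{x,\xi_i},\qquad a_i=\ang{x,e_i},\qquad s_i=\ang{x,\eps\mu+\xi_i}=\eps p+b_i .
\]
A live sample $i$ will reward the \emph{score} $s_i$, so that on average the samples pull $x$ toward $\mu$. Three further terms are common to all samples. The first moves $a_i$ slightly when $s_i$ is unusually high. The second enlarges this movement. The third uses $a$ to activate the children of the node.

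\paragraph{Selecting high scores.}
Let $v=v(t)\ge0$ solve $v^2+2\eps^3v=\eps^3t_+$. For $t>0$ we have $v'=\eps^3/(2v+2\eps^3)$, so $v'\le\frac12$, $vv'\le\eps^3/2$ and $|vv''|\le\frac14$. Moreover,
\begin{equation}\label{eq:v}
v^2\le\eps^3t_+,\qquad\text{and if }t\ge3\eps^3\text{ then }v\ge\eps^3\text{ and }v^2\ge\eps^3t/3 .
\end{equation}
For scalars $t,a$, define $g(t,a)=\kappa v^2\beta(a/v)$ if $t>0$, and $g(t,a)=0$ otherwise. As a function of $(v,a)$, the expression $v^2\beta(a/v)$ has first derivatives $O(v)$ and second derivatives $O(1)$. We can therefore fix $\kappa>0$ so small that
\begin{equation}\label{eq:g}
|g|,\ |a\,\partial_ag|\le\eps^3t_+,\qquad|\partial_tg|\le\eps^3,\qquad\nabla g\text{ is a $\tfrac14$-Lipschitz function of }(t_+,a).
\end{equation}
Note that $\nabla g=0$ for $t\le0$, and $\partial_ag=\kappa v\chi(a/v)\ge0$ for $t>0$. Define
\[
W(x)=\min_{\theta\in\R}\Bigl\{\tfrac12\bigl(\theta/\eps-\tfrac18\bigr)^2+\sum_{i\in A}\Bigl[\tfrac12(s_i-\theta)_+^2+g(s_i-\theta,a_i)\Bigr]\Bigr\}.
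\]
Let $W^0$ be the same function with $g$ removed, and let $P=W-W^0$.

By \eqref{eq:g}, the objective is strongly convex in $\theta$. At its minimizer write $h=\theta/\eps-\frac18$, $t_i=s_i-\theta$ and $\alpha_i=(t_i)_++\partial_tg(t_i,a_i)$. Then
\begin{equation}\label{eq:opt}
h=\eps\sum_i\alpha_i,\qquad|\alpha_i-(t_i)_+|\le\min\{\eps^3,(t_i)_+/4\},\qquad
\nabla W=h\mu+\sum_i\alpha_i\xi_i+\sum_i\partial_ag(t_i,a_i)e_i ,
\end{equation}
where the last identity is the envelope theorem. A superscript $0$ marks the same quantities for $W^0$.

\begin{lemma}\label{lem:P}
\begin{enumerate}
\item[(i)] We have $\norm{(h,t_+)}\le3\norm x$. The gradient of $P$ is $C$-Lipschitz and vanishes at $0$.
\item[(ii)] We have $|\ang{\nabla P,\mu}|\le\eps^2$, and both $|P|$ and $|\ang{\nabla P,x}|$ are at most $\eps\norm x$.
\item[(iii)] If $|p-\eps\sum_ib_i|\le\lambda$, then $\theta$ and $\theta^0$ both exceed $\eps p+\eps^3$.
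\end{enumerate}
\end{lemma}

\begin{proof}[Proof of (i).]
For two points $x,x'$, let $\Delta=(h-h',t_+-t'_+)$ and $\Gamma=(h-h',\alpha-\alpha')$. Each $\alpha_i$ is nonnegative and vanishes when $t_i\le0$. This and \eqref{eq:opt} give
\[
\ang{\alpha-\alpha',t_+-t'_+}\le\ang{\alpha-\alpha',t-t'}=\ang{\alpha-\alpha',b-b'}+(h-h')(p-p')-(h-h')^2 .
\]
Hence $\ang{\Gamma,\Delta}\le\norm\Gamma\norm{x-x'}$. If $\norm\Delta\ge\norm{x-x'}$, then \eqref{eq:g} gives $\norm{\Gamma-\Delta}\le\norm\Delta/2$, so $\frac12\norm\Delta^2\le\frac32\norm\Delta\norm{x-x'}$. In every case $\norm\Delta\le3\norm{x-x'}$. By \eqref{eq:g} and \eqref{eq:opt}, $\nabla W$ is $C$-Lipschitz. At $x'=0$ the minimizer is $\eps/8$, so $(h',t'_+)=0$ and $\nabla W(0)=0$. The same argument applies to $W^0$.
\end{proof}

\begin{proof}[Proof of (ii).]
We have $(t_i-\eps^3)_+\le\alpha_i\le(t_i+\eps^3)_+$. If $\theta>\theta^0+\eps^3$, then $\alpha\le\alpha^0$, so $h\le h^0$, a contradiction. The opposite case is symmetric. Thus $|\theta-\theta^0|\le\eps^3$, which gives $|h-h^0|\le\eps^2$ and $\norm{\alpha-\alpha^0}\le2\eps^3\sqrt N=\eps/5$.

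By \eqref{eq:opt} and (i), $\eps^3\norm{t_+}_1\le4\eps^2\norm x$, and likewise for $t^0$. With \eqref{eq:g}, this yields $|\ang{\nabla P,x}|\le(5\eps^2+\eps/5)\norm x$. Evaluating each objective at the minimizer of the other shows that $\sum_ig(t_i,a_i)\le P\le\sum_ig(t^0_i,a_i)$. So $|P|\le4\eps^2\norm x$.
\end{proof}

\begin{proof}[Proof of (iii).]
Suppose $\theta\le\eps p+\eps^3$. Then $h\le p+\eps^2-\frac18$. Also $\alpha_i\ge b_i-2\eps^3$ for all $i$, so $h\ge\eps\sum_ib_i-2N\eps^4\ge p-\lambda-\frac1{50}$. These are incompatible. The proof for $\theta^0$ is the same.
\end{proof}

Part (iii) is the reason that tracing does not reveal $\mu$. Unseen samples will have scores very close to $\eps p$, which lie below the threshold and so do not affect $P$.

\paragraph{Amplifying the selection.}
Let $\Sigma=\{\eps,2\eps,4\eps,\dots\}\cap(0,1]$ and $q(u)=\int_0^{u_+}z\chi(z)\,dz$. For $a\in\R^A$ define
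\[
E_\sigma(a)=\eps^2\sum_iq\Bigl(\frac{a_i-\lambda}{\eps\sigma}\Bigr),\qquad
S(a)=\eps\sum_{\sigma\in\Sigma}\sigma\bigl[\beta(E_\sigma(a))-\beta(E_\sigma(-a))\bigr].
\]
We measure the size of $a$ at scale $\sigma$ by
\[
M(\sigma)=\eps^2\sum_i\min\Bigl\{1,\frac{|\tau a_i|}{\eps\sigma}\Bigr\}^2 .
\]
This quantity is nonincreasing in $\sigma$, and $M(2\sigma)\ge M(\sigma)/4$.

\begin{lemma}\label{lem:S}
The function $S$ is regular, $\nabla S\ge0$, and $|S|+|\ang{\nabla S,a}|\le C\eps$. If $\sigma\in\Sigma$, $M(\sigma)\le\frac12$ and $|\tau a_i|\le\eps\sigma$, then $\partial_iS\ge\eps|\tau a_i|/\sigma$.
\end{lemma}

\begin{proof}
Both $q'(u)^2$ and $uq'(u)$ are at most $8q(u)$. So $\norm{\nabla E_\sigma}\le\sqrt{8E_\sigma}/\sigma$, and the second derivative of $E_\sigma$ is at most $C/\sigma^2$. Since $\beta$ is constant beyond $2$, the term $\eps\sigma\beta(E_\sigma(a))$ has value at most $2\eps\sigma$, gradient at most $4\eps$, and second derivative at most $C\eps/\sigma$. With $u_i=(a_i-\lambda)/(\eps\sigma)$, its $i$th partial derivative is $\eps^2\chi(E_\sigma)q'(u_i)\ge0$. The inner product of its gradient with $a$ is therefore at most $16\eps\sigma+2\eps^2N\lambda\le17\eps\sigma$. The terms in $-a$ behave in the same way. Summing over $\Sigma$ proves the first sentence.

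For the second, $E_\sigma(\pm a)\le2M(\sigma)\le1$, so scale $\sigma$ contributes exactly $\eps|\tau a_i|/\sigma$ to $\partial_iS$.
\end{proof}

\paragraph{Activating the children.}
Let $k=\lfloor\delta^2/(4\eps^2)\rfloor$. Let $\mathcal N(A)$ be the set of multi-indices $\pi\in\mathbb Z_{\ge0}^A$ that have at least $k$ nonzero entries and sum at most $4\rho^2/\eps^2$. These label the children. For $\pi\in\mathcal N(A)$ and $y\in\R^{\mathcal N(A)}$, define
\begin{gather*}
\Psi_\pi(a)=e^{-\norm{\tau a}^2/(2\eps^2)}\prod_{i\in A}\frac{(a_i/\eps)^{\pi_i}}{\sqrt{\pi_i!}},\qquad
\Xi(y)=\tfrac12\sum_\pi\tau(y_\pi)|\tau(y_\pi)|,\\
B(a,y)=\chi\Bigl(\frac{\norm{\tau y}}{8\eps}\Bigr)\bigl[\Xi(y)+\Xi(y+\eps\Psi(a))\bigr].
\end{gather*}
The constants $C$ in the next lemma do not depend on $\rho$ or $\delta$, which are still to be fixed.

\begin{lemma}\label{lem:B}
On the region $\norm a\le1/\eps$:
\begin{enumerate}
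\item[(i)] $B$ is regular, vanishes for $\norm y\ge17\eps$, and satisfies $|B|+\norm{\nabla B}\le C\eps$. If $\pi_i\ge1$, then $\eps|\Psi_\pi|\le2|a_i|$.
\item[(ii)] If $\norm y<8\eps$, then $\nabla_yB\ge0$ and $\norm{\nabla_aB}\le C\norm{\nabla_yB}$. If also $\norm a\le\rho$ and $M(1)\ge\delta^2$, then $\norm{\nabla_yB}\ge\eps/4$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of (i).]
Let $\Phi_\pi(z)=e^{-\norm z^2/2}\prod_iz_i^{\pi_i}/\sqrt{\pi_i!}$, with $\pi$ ranging over all multi-indices. This is the usual feature map of the Gaussian kernel: $\ang{\Phi(z),\Phi(z')}=e^{-\norm{z-z'}^2/2}$. Differentiating the identity shows that $\Phi$ and its first two derivatives along a unit vector have norms $1$, $1$ and $\sqrt3$. Also, $\Phi_\pi(z)^2$ is the probability of $\pi$ when the $\pi_i$ are independent Poisson variables with means $z_i^2$. In particular $|\Phi_\pi(z)|\le|z_i|$ if $\pi_i\ge1$.

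Now $\Psi_\pi(a)=e^{\psi(a)}\Phi_\pi(a/\eps)$, where $\psi(a)=(\norm a^2-\norm{\tau a}^2)/(2\eps^2)$. The gradient of $\psi$ has norm at most $\eps^2$, and its second derivative is at most $\eps^{-2}$. Hence $0\le\psi\le\eps$. This proves the bound on $\Psi_\pi$. It also shows that $\eps\Psi$ and its first two derivatives are at most $2\eps$, $C$ and $C/\eps$.

The cutoff in $B$ vanishes for $\norm y\ge17\eps$, and its first two derivatives are at most $C/\eps$ and $C/\eps^2$. We have $\nabla\Xi(y)=|\tau y|$. So on the support of the cutoff, the bracket and its first two derivatives are at most $C\eps^2$, $C\eps$ and $C$. The product rule finishes the proof.
\end{proof}

\begin{proof}[Proof of (ii).]
Here the cutoff equals $1$. So $\nabla_yB=|\tau y|+|\tau(y+\eps\Psi)|$, and $\nabla_aB$ is the transposed Jacobian of $\eps\Psi$ applied to $|\tau(y+\eps\Psi)|$. This gives the first claim, and also $\nabla_yB\ge\eps|\Psi|-2\lambda$.

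Draw independent Poisson variables $\pi_i$ with means $a_i^2/\eps^2$. The number of nonzero ones is a sum of independent indicators, with mean at least $\frac12\sum_i\min\{1,a_i^2/\eps^2\}\ge M(1)/(2\eps^2)\ge2k$. By Chebyshev's inequality it is below $k$ with probability at most $2/k$. By Markov's inequality, $\sum_i\pi_i>4\rho^2/\eps^2$ with probability at most $\frac14$. Thus $\norm\Psi^2\ge\Pr[\pi\in\mathcal N(A)]\ge\frac14$, and $\norm{\nabla_yB}\ge\eps/2-2\eps^4$.
\end{proof}

\paragraph{The function at a node.}
For $i\in[N]$ let
\[
V_i(x,y)=\chi(\norm x/\rho)\Bigl[P(x)+S(a)+B(a,y)-\frac N{|A|}\mathbf 1[i\in A]\,s_i\Bigr],
\]
and let $V$ be the average of the $V_i$. In $V$, the last term becomes $-\bar s$, where $\bar s=\eps p+\frac1{|A|}\sum_ib_i$ and $\norm{\nabla\bar s}\le2\eps$. The three lemmas give
\begin{equation}\label{eq:radial}
|V|+|\ang{\nabla_xV,x}|\le C\eps(1+\norm x),\qquad\norm{\nabla_yV}\le C\eps,
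\end{equation}
with $C$ independent of $\rho$. Fix $\rho\ge1$ so large that \eqref{eq:radial} implies
\begin{equation}\label{eq:far}
\norm{\eps x+\nabla_xV}\ge\eps\qquad\text{whenever }\norm x\ge\rho .
\end{equation}
The next statement says that a node cannot be at rest while its children are inactive.

\begin{proposition}\label{prop:node}
If $\delta$ is a small enough absolute constant, then for all $x$ and all $\norm y<8\eps$,
\[
\nabla_yV\ge0\qquad\text{and}\qquad\norm{(\eps x+\nabla_xV,\ \nabla_yV)}\ge\delta\eps .
\]
\end{proposition}

\begin{proof}
The sign follows from Lemma~\ref{lem:B}. Suppose the norm is below $\delta\eps$, where $\delta\le1/20$. By \eqref{eq:far}, $\norm x<\rho$, so the cutoff in $V$ equals $1$. Lemma~\ref{lem:B}(ii) then gives $M(1)<\delta^2$.

\emph{Many scores exceed the threshold.} The component of $\eps x+\nabla_xV$ along $\mu$ is within $\eps^2$ of $\eps(p-1)$. So $p\ge0.9$, and $\bar s\ge0.9\eps-\rho/\sqrt{|A|}\ge0.8\eps$. We claim that $\norm{t_+}_1\ge1/(2\eps)$. Otherwise \eqref{eq:opt} gives $h\le0.51$, so $\theta\le0.7\eps$. But then $\norm{t_+}_1\ge|A|(\bar s-\theta)\ge N\eps/20>1/\eps$, a contradiction.

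Let $J=\{i:3\eps^3\le t_i\le72\rho^2\eps\}$ and $v_i=v(t_i)$. Indices below this range contribute at most $0.03/\eps$ to $\norm{t_+}_1$. Those above it contribute at most $1/(8\eps)$, because $\norm{t_+}\le3\rho$. So $\sum_{i\in J}t_i\ge1/(4\eps)$, and \eqref{eq:v} gives
\begin{equation}\label{eq:spread}
\sum_{i\in J}v_i^2\ge\eps^2/12,\qquad\eps^3\le v_i\le9\rho\eps^2\quad(i\in J).
\end{equation}

\emph{The force on the small coordinates is small.} Let $I=\{i:|\tau a_i|\le\eps/2\}$. Since $M(1)<\delta^2$, we have $|A\setminus I|\le4\delta^2/\eps^2$ and $\norm{a_I}\le2\delta$. Put $\omega_i=\partial_ag(t_i,a_i)+\partial_iS$, a sum of two nonnegative terms. The components of $\eps x+\nabla_xV$ along the $e_i$ form the vector $\eps a+\omega+\nabla_aB$. By Lemma~\ref{lem:B}(ii), $\norm{\nabla_aB}\le C\delta\eps$. Hence
\begin{equation}\label{eq:force}
\norm{\omega_I}\le C\delta\eps .
\end{equation}

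\emph{Every scale of $S$ is active.} The largest scale exceeds $\frac12$, so there $M\le4\delta^2\le\frac12$. Let $\sigma_0$ be the smallest scale with $M(\sigma_0)\le\frac12$. For $i\in I$, apply Lemma~\ref{lem:S} at the smallest scale $\sigma\ge\sigma_0$ with $|\tau a_i|\le\eps\sigma$. This gives
\begin{equation}\label{eq:scale}
\omega_i\ge\tfrac12\eps^2\min\{1,|\tau a_i|/(\eps\sigma_0)\}.
\end{equation}
So $M(\sigma_0)\le4\norm{\omega_I}^2/\eps^2+4\delta^2\le C\delta^2$. If $\sigma_0>\eps$, then $M(\sigma_0)\ge M(\sigma_0/2)/4>\frac18$, which is impossible for small $\delta$. Thus $\sigma_0=\eps$.

Finally, let $i\in I\cap J$. If $|a_i|\le v_i$, then $\omega_i\ge\kappa v_i$. Otherwise $|\tau a_i|\ge v_i/2$, and \eqref{eq:spread} and \eqref{eq:scale} give $\omega_i\ge v_i/(18\rho)$. Therefore
\[
\norm{\omega_I}^2\ge\min\{\kappa,1/(18\rho)\}^2\bigl(\tfrac1{12}-324\rho^2\delta^2\bigr)\eps^2 .
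\]
This contradicts \eqref{eq:force} for small $\delta$, since no $C$ above depends on $\delta$.
\end{proof}

We fix such a $\delta$.

\subsection{The tree}\label{sec:tree}

Let $K=\lceil1/\eps\rceil$. At the root all indices are live. A node $u$ of depth less than $K$, with live set $A_u$, has one child for each $\pi\in\mathcal N(A_u)$. The child's live set is $A_u$ with the $k$ smallest elements of the support of $\pi$ removed. A node of depth $j$ therefore has $N-jk\ge N/2$ live indices. Nodes of depth $K$ are leaves.

Each node has its own variable $x_u\in\R^d$. An internal node has the orthonormal vectors and the functions $V_{u,i}$ of Section~\ref{sec:node}. A leaf has one unit vector $\mu_u$ and the functions
\[
V_{u,i}(x)=-\frac{\eps N}{Kk}\,\mathbf 1[\text{the partner of $i$ is not in }A_u]\;\chi(\norm x/\rho)\ang{x,\mu_u},
\]
where the partner of $i$ is the other member of its pair. These are regular, since $\eps N/(Kk)\le C$. Their average is $V_u(x)=-\eps\chi(\norm x/\rho)\ang{x,\mu_u}$, which also satisfies \eqref{eq:radial} and \eqref{eq:far}.

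There is one more variable $Y$, of dimension at least $d$. Its space contains orthonormal vectors $\nu_u$, one for each node other than the root. Put $y_u=\ang{Y,\nu_u}$, and $y_u=1+\lambda$ at the root. The full variable is $Z=(x,Y)$, where now $x=(x_u)_u$. We call $Y$ and the $x_u$ \emph{blocks}. The orthonormal systems of different blocks are independent and uniformly random. Each node has at most $(N+1)^{4\rho^2/\eps^2}$ children, so the total number $D$ of vectors satisfies $\log D\le CN^{3/4}\log N$.

\paragraph{Mixing the branches.}
The learner may occupy many nodes at once. We run each of them at a scale proportional to $|y_u|$. Let $y^j$ be the vector of the $y_u$ of depth $j$. Put $r_j=\norm{\tau y^j}$ and $r_{>j}=(\sum_{l>j}r_l^2)^{1/2}$, so that $r_0=1$. For $u$ of depth $j$, define the weight
\[
\gamma_u=(1-\chi(2r_j))\,\chi(8r_{>j})\,y_u/r_j .
\]
The weights of depth $j$ are supported on $\{r_j\ge\frac12,\ r_{>j}\le\frac14\}$. These closed sets are disjoint for different $j$, and $\norm{y^j}\le2r_j$ on the $j$th one. So the map $y\mapsto\gamma$ is regular, and $|\gamma_u|\le2|y_u|$. Write $y_{\ch(u)}$ for the coordinates of the children of $u$, and set
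\[
G_i(x,y)=\sum_u(1-\chi(\gamma_u/\lambda))\,\gamma_u^2\,V_{u,i}(\hat x_u,\hat y_u),\qquad\hat x_u=\frac{x_u}{|\gamma_u|},\quad\hat y_u=\frac{y_{\ch(u)}}{|\gamma_u|}.
\]
Terms with $|\gamma_u|\le\lambda$ are zero. Let $G$ be the average of the $G_i$.

\begin{lemma}\label{lem:G}
Each $G_i$ is regular, and $|G|+\norm{\nabla_yG}+|\ang{\nabla_xG,x}|\le C\eps$.
\end{lemma}

\begin{proof}
Each $V_{u,i}$ is a regular function of its first argument plus a regular function of both arguments, and each of the two vanishes outside a ball of radius $C$ in its own variables. Let $U$ be such a function. For $\gamma>0$, the gradient of $\gamma^2U(z/\gamma)$ in $(\gamma,z)$ is $\gamma U_1(z/\gamma)$, where
\[
U_1(z)=\bigl(2U(z)-\ang{\nabla U(z),z},\ \nabla U(z)\bigr).
\]
The map $U_1$ is bounded, Lipschitz and supported in the same ball. Hence $\gamma U_1(z/\gamma)$ has derivative at most $C$. The factor $1-\chi(\gamma/\lambda)$ has first and second derivatives at most $C/|\gamma|$ and $C/\gamma^2$.

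Regard the weights for the moment as independent variables. The term of $u$ then has value $O(\gamma_u^2)$, gradient $O(|\gamma_u|)$ and second derivative $O(1)$. Different terms use disjoint variables $(\gamma_u,x_u,y_{\ch(u)})$. So their sum has the bounds $O(\norm\gamma^2)$, $O(\norm\gamma)$ and $O(1)$. Composing with $y\mapsto\gamma$ shows that $G_i$ is regular.

For $G$, use \eqref{eq:radial} in the formula for $U_1$. The term of $u$ has derivatives $O(\eps|\gamma_u|)$ in $\gamma_u$ and in $y_{\ch(u)}$. Its value, and the inner product of its gradient with $x_u$, are $O(\eps\gamma_u^2)$. Sum over $u$ and apply the chain rule.
\end{proof}

\paragraph{Completing a move.}
Once a level is slightly active, one more term drives it to full size. Let $\zeta(r)=\int_0^r\min\{z,\eps\}\chi(z)\,dz$ and
\[
H(y)=\sum_{j=1}^K\Bigl[\zeta\bigl(\norm{(y^j-\lambda)_+}\bigr)-\zeta\bigl(\norm{(-y^j-\lambda)_+}\bigr)\Bigr].
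\]
Each of its $2K$ terms has gradient $\zeta'(\norm z)z/\norm z$, where $z=(\pm y^j-\lambda)_+$. This gradient is nonnegative, $C$-Lipschitz, of norm at most $\eps$, and zero for $\norm z\ge2$. Different levels use disjoint variables, and $K\eps\le2$. Hence $H$ is regular, $\nabla H\ge0$, and $|\ang{\nabla H,y}|\le C$. If $2\eps\le r_j\le1$, one of the two vectors $z$ has norm in $[\eps,1]$, so $\norm{\nabla_{y^j}H}\ge\eps$.

Up to a final rescaling, the hard family is
\[
\phi_i(Z)=\chi\Bigl(\frac{\eps\norm Y}\Lambda\Bigr)\bigl[G_i(x,y)+\Lambda H(y)\bigr]+\eps\int_0^{\norm x}\min\{z,\Lambda\}\,dz+\Lambda\sqrt{\Lambda^2+\eps^2\norm Y^2}.
\]
The bounds on $G$ and $H$ give, with $C$ independent of $\Lambda\ge1$,
\begin{equation}\label{eq:out}
\ang{\nabla_x\bar\phi,x}\ge\eps\norm x\min\{\norm x,\Lambda\}-C\eps,\qquad
\ang{\nabla_Y\bar\phi,Y}\ge\tfrac12\eps\norm Y\min\{\eps\norm Y,\Lambda\}-C\Lambda .
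\end{equation}
Fix $\Lambda$ large compared with the constants in \eqref{eq:out} and Lemma~\ref{lem:G}.

\begin{lemma}\label{lem:landscape}
If $|\ang{x_u,\mu_u}|<\lambda^3\max\{1,\norm{x_u}\}$ at every leaf $u$, then $\norm{\nabla\bar\phi(Z)}\ge\delta\eps/2$.
\end{lemma}

\begin{proof}
If $\norm x\ge\Lambda$ or $\norm Y\ge\Lambda/\eps$, then \eqref{eq:out} gives $\norm{\nabla\bar\phi}\ge\eps$. Assume neither holds. Then, for some $0\le\vartheta\le\eps^2$,
\[
\nabla_x\bar\phi=\eps x+\nabla_xG,\qquad\nabla_y\bar\phi=\nabla_yG+\Lambda\nabla H+\vartheta y .
\]
If $2\eps\le r_j\le1$ for some $j\ge1$, then $\norm{\nabla_{y^j}\bar\phi}\ge\Lambda\eps-C\eps-2\eps^2\ge\eps$.

Otherwise, let $j$ be the largest depth with $r_j\ge1$. Then $r_l<2\eps$ for all $l>j$, so $r_{>j}<\frac18$. The weights are therefore $\gamma_u=y_u/r_j$ at depth $j$ and zero elsewhere, and small changes of $y^{j+1}$ do not affect them. In particular $\sum_u\gamma_u^2\ge1$.

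Call a node $u$ of depth $j$ \emph{good} if $|\gamma_u|\ge2\lambda$ and $\norm{\hat y_u}<8\eps$. The second condition is empty at a leaf. Since $\norm{y^{j+1}}\le3\eps$, the other nodes contribute at most $4\lambda^2D+9/64\le\frac12$ to $\sum_u\gamma_u^2$. At a good node,
\[
\nabla_{x_u}\bar\phi=|\gamma_u|(\eps\hat x_u+\nabla_xV_u),\qquad
\nabla_{y_{\ch(u)}}\bar\phi=|\gamma_u|\nabla_yV_u+\Lambda\nabla_{y_{\ch(u)}}H+\vartheta y_{\ch(u)},
\]
with $V_u$ evaluated at $(\hat x_u,\hat y_u)$. We claim that these two vectors together have norm at least $|\gamma_u|(\delta\eps-8\eps^3)$. At an internal node this follows from Proposition~\ref{prop:node}, because $\nabla_yV_u$ and $\nabla H$ are both nonnegative. At a leaf with $\norm{\hat x_u}\ge\rho$ it follows from \eqref{eq:far}. At any other leaf the hypothesis gives $|\ang{\hat x_u,\mu_u}|\le\lambda^2$, so the component along $\mu_u$ has magnitude at least $|\gamma_u|\eps/2$. Summing squares over the good nodes proves the lemma.
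\end{proof}

\subsection{What the learner can see}

Fix $R\subseteq[N]$ such that either $|R|<Kk$ or $R$ contains no pair. Call a node \emph{reachable} if every multi-index on its path from the root is supported in $R$. At a reachable leaf, all $Kk$ removed indices lie in $R$. So in the first case no leaf is reachable. In the second case $V_{u,i}=0$ for every reachable leaf $u$ and every $i\in R$.

The \emph{revealed} vectors are the $\nu_u$ of reachable nodes and, at each internal node, the vectors $\eps\mu+\xi_i$ and $e_i$ for $i\in A_u\cap R$. The \emph{secret} vectors are:
\begin{itemize}
\item $\nu_u$ for each unreachable node, and $\mu_u$ for each leaf;
\item at each internal node, $\xi_i$ and $e_i$ for $i\in A_u\setminus R$, and the unit vector along $\mu-\eps\sum_{i\in A_u}\xi_i$.
\end{itemize}
There are at most $D$ secret vectors, and each is orthogonal to all revealed vectors. Call $Z$ \emph{blind} if $|\ang{X,\nu}|<\lambda^3\max\{1,\norm X\}$ for every block $X$ of $Z$ and every secret vector $\nu$ of that block. Blind points form an open set.

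\begin{lemma}\label{lem:hide}
There are functions $\phi_i'$, for $i\in R$, that are determined by the revealed vectors and agree with $\phi_i$ at all blind points.
\end{lemma}

\begin{proof}
Define $\phi_i'$ by making the following changes in the formula for $\phi_i$. Replace $y_u$ by $0$ at unreachable nodes, and delete the terms of the leaves. At each internal node and for each $l\notin R$, replace $a_l$ by $0$ and delete the summand $l$ from $W$ and $W^0$. The result uses only revealed vectors and the norms of blocks.

Let $Z$ be blind. We may assume $\norm Y<2\Lambda/\eps$, since otherwise the changed part is multiplied by zero. Then $|y_u|\le\lambda^2/2$ at unreachable nodes. These coordinates do not affect $H$, the $r_j$, or the weights of reachable nodes. Their own weights are below $\lambda$, so their terms vanish. The terms of reachable leaves vanish as noted above.

It remains to consider a reachable internal node $u$ with $|\gamma_u|>\lambda$ and $\norm{\hat x_u}<2\rho$. Let $p,b,a$ be the coordinates of $\hat x_u$. Its inner product with each secret vector is at most $\lambda^2$ in magnitude. Since $\norm{\mu-\eps\sum_l\xi_l}\le1/\eps$,
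\[
|a_l|,\,|b_l|\le\lambda^2\quad(l\notin R),\qquad\Bigl|p-\eps\sum_lb_l\Bigr|\le\lambda .
\]
By Lemma~\ref{lem:P}(iii), $s_l<\min\{\theta,\theta^0\}$ for $l\notin R$. The deleted summands thus vanish near the minimizers. The objectives are convex with or without them, so $W$ and $W^0$ are unchanged.

Coordinates $a_l$ of magnitude at most $\lambda$ affect neither $S$ nor $\norm{\tau a}$. So $\Psi_\pi$ is unchanged for every reachable child $\pi$. For an unreachable child, $|(\hat y_u)_\pi|\le\lambda/2$, and $\eps|\Psi_\pi|\le2\lambda^2$ by Lemma~\ref{lem:B}(i). Its contributions to $B$ are zero both before and after the change. Hence $V_{u,i}$ is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:family}(i).]
Let $\K$ be the ball of radius $3\Lambda/\eps$. By Lemma~\ref{lem:G} and the regularity of $H$, there is an absolute constant $C_0\ge1$ such that every $\phi_i$ is $C_0$-Lipschitz, $C_0$-smooth and at least $-C_0$ everywhere, and at most $C_0$ on $\K$. The family in the theorem is $\phi_i/C_0^2$.

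A gradient step from a point with $\norm Z\le2\Lambda/\eps$ has length at most $1$, so it stays in $\K$. If $\norm Z\ge2\Lambda/\eps$, then \eqref{eq:out} gives $\ang{\nabla\bar\phi,Z}\ge\Lambda^2/2-2C\Lambda\ge1$ before rescaling. Hence
\[
\norm{Z-\eta\nabla\bar\phi/C_0^2}^2\le\norm Z^2-(2\eta-\eta^2)/C_0^2\le\norm Z^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:family}(ii).]
We have $Kk=\Omega(N^{3/4})$, so for small $c$ the set $R$ is of one of the two kinds above. Take $d=\lceil4\lambda^{-6}\log(200QD)\rceil$. There are at most $D+1$ blocks, and the hypothesis on $n$ gives $n\ge(D+1)d$. Assign any spare dimensions to $Y$.

Condition on the revealed vectors and the algorithm's coins, and run the algorithm with the oracles $\phi_i'$, stopping after $Q$ points. These points are then fixed. By rotation invariance, each secret vector is uniform on the unit sphere orthogonal to the revealed vectors of its block. That subspace has dimension at least $d/2$. By concentration on the sphere and a union bound, all the points are blind except with probability
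\[
2QD\exp(-d\lambda^6/4)\le0.01 .
\]
On this event, Lemma~\ref{lem:hide} and induction on the calls show that the run with the true oracles is identical. By Lemma~\ref{lem:landscape}, each of its points has gradient norm at least $\delta\eps/(2C_0^2)=\Omega(N^{-1/4})$ after rescaling.
\end{proof}

\section{Concluding remarks}

The stochastic guarantee of \cite{HSZ17} depends on redrawing the noise. Without that, the best dimension-free local regret is $\Theta(T/\sqrt w)$, and the best dimension-free sample complexity is $\Theta(\eps^{-3})$. Because blind points form an open set, the lower bounds also hold for oracles that return any local information about a sample.

The construction has two limitations. It needs dimension $\exp(\tilde O(\eps^{-3}))$, and we do not know whether polynomial dimension suffices. It also relies on oracle access, since a complete description of one sample would reveal the objective. Whether an algorithm with complete descriptions and unlimited computation can use $o(\eps^{-3})$ samples remains open.

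\end{document}
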